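# Worst-Case Performance of the Whittle Index Policy with Several Plays for Restless Bandits with Passive Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restless bandit whose unplayed arms return to a fixed restart state is indexable, even when its states are hidden. This is Model 2 of Meshram and Kaza, who apply the Whittle index policy to it with one play per step. We study how far that policy extends to several plays. Let $z=1/(1-\beta)$, where $\beta$ is the discount factor. With one play, the policy earns at least half of the optimal reward. With two plays, its worst-case ratio is $\Theta(z^{-1/2})$, and this order is attained by monotone $\mathrm{TP}_2$ arms with at most three states. With four or more plays, the ratio is $1/z$ up to a logarithm, which is no more than the first run of the best arm already secures. If signals may describe the state after the transition, the ratio is $z^{-2/3}$ for two plays and $1/z$ for three or more, up to logarithms. In contrast, a capped index earns half of the optimal reward for every number of plays.

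## I. Introduction

Restless multi-armed bandits model the sharing of channels, sensors or repair crews among independent Markov processes. The usual heuristic is Whittle's [2]: compute an index for each arm separately, and play the arms with the largest indices. Meshram and Kaza [1] study multi-state arms whose states are hidden. In their Model 2, an arm that is not played moves to a fixed restart state. They obtain indexability under monotonicity assumptions, approximate the index by simulation, and play one arm per step. Their experiments indicate that the index policy can be suboptimal, but they give no bound on its loss.

Weber and Weiss [3] prove asymptotic optimality of the index policy for many arms, under a stability condition. For finitely many arms, Liu and Zhao [4] give approximation factors for identical two-state channels. Guha, Munagala and Shi [5] give constant factors for variants of the index policy when an arm's clock is reset by *playing* it. Ghosh et al. [6] show that indexability alone gives no good guarantee, using arms that drop out permanently. Index rules for reinitializing and restarting arms are studied in [7]–[9], and [10] is a survey. We know of no earlier determination of the worst-case ratio for passive restarts with several plays.

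In this model no mistake is permanent, since one step of rest restores any arm. One might therefore expect a constant guarantee. We show that this holds only for one play. The table gives the order of the worst-case ratio with $M$ plays. Entries marked $*$ are tight up to a logarithmic factor.

| Signal describes | $M=1$ | $M=2$ | $M=3$ | fixed $M\ge4$ |
|---|---|---|---|---|
| the old state, as in [1] | $1$ | $z^{-1/2}$ | between $z^{-1}$ and $z^{-1/2}$ | $z^{-1}$ $*$ |
| the new state, as in [11] | $1$ | $z^{-2/3}$ $*$ | $z^{-1}$ $*$ | $z^{-1}$ $*$ |

The main contributions are the two-play guarantees and the examples. The single-arm lemmas adapt known ideas: the retirement and restart descriptions of the Gittins index [12], [13], and Weber's prevailing-charge argument [14].

Section II gives the model and Section III the structural results. Section IV states the guarantees and Section V the examples. The longer proofs are in the Appendix.

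## II. Model Description

There are $N$ independent arms. At each time $t=0,1,\dots$, a set $A_t$ of exactly $M$ arms is played. Each arm has finitely many hidden states. A played arm earns a nonnegative reward that depends on its state, makes a Markov transition and emits a signal. An unplayed arm earns nothing and moves to its restart state. The decision maker knows the model and sees only the signals.

We consider two conventions. Signals are *delayed* if their law depends on the state before the transition, as in [1]. They are *prompt* if their law depends on the state after it.

We assume $N\ge2M$. This is automatic for one play. In general it can be arranged by adding *null* arms with zero reward, which amounts to allowing idle plays.

All arms begin in their restart states. Otherwise the first decision is irreversible and the question is trivial. For example, one arm could offer $1+\epsilon$ once and another $1$ forever, with both worthless after a restart.

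**Definition 1.** Let $V^*$ be the optimal expected discounted reward. Let $V^W$ be that of the policy which plays the $M$ largest Whittle indices, breaking ties by a fixed order of the arms. For either convention, $\rho_M$ is the infimum of $V^W/V^*$ over all instances with discount factor $\beta$ and $V^*>0$.

### A. A single arm and preliminaries

Under repeated play, the belief $\pi$ of an arm is a Markov chain. Write $P$ for its kernel, $r(\pi)$ for the expected reward and $e$ for the restart belief. Define

$$g(\pi,x)=\sup_{\tau\ge1}\mathbb E_\pi\sum_{t<\tau}\beta^t\big(r(\pi_t)-x\big),\qquad \Phi=\max\{g,0\},$$

where $\tau$ ranges over stopping times. We call $\Phi(\pi,x)$ the *surplus* at charge $x$. It satisfies $g=r-x+\beta P\Phi$.

As a function of $x$, $g$ is a supremum of affine functions with slopes in $[-z,-1]$. Its unique zero is the Gittins index $G(\pi)$. Hence $\Phi$ is nonincreasing and $z$-Lipschitz in $x$, and

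$$(G(\pi)-x)^+\le\Phi(\pi,x)\le z\,(G(\pi)-x)^+. \tag{1}$$

With delayed signals, the first signal after a restart is uninformative, so the belief that follows $e$ is deterministic.

Every fully observed finite chain is a prompt arm. If its first move from the restart state is deterministic, it is also a delayed arm. To see this, take the pair (current state, next state) as the hidden state, and its second entry as the signal.

### B. Notation

An arm is *fresh* at time $t$ if it is not in $A_{t-1}$, where $A_{-1}=\emptyset$. It *starts* if it is fresh and played. It is *dropped* if it lies in $A_{t-1}\setminus A_t$. A *run* is a maximal interval of plays, and the *age* of an arm is the number of plays since its last restart.

Let $a_i$, $b_i$ and $d_i$ indicate that arm $i$ is played, starts and is dropped. For a process $Y$, put

$$\langle Y\rangle=\mathbb E\sum_{t\ge0}\beta^tY_t .$$

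The *weight* of a random set of times is $\langle\cdot\rangle$ of its indicator. Arm $i$ earns $R_i=\langle a_ir_i\rangle$.

## III. Structural Results

### A. Indexability and Whittle index

**Lemma 1.** Every arm is indexable, and its Whittle index is

$$W(\pi)=\psi(G(\pi)),\qquad \psi(x)=x-\beta\Phi(e,x).$$

Put $\lambda=G(e)$. The inverse $\chi=\psi^{-1}$ is increasing and $1$-Lipschitz, and $\chi(w)=w$ for $w\ge\lambda$. For $0\le w\le\lambda$,

$$\frac{\beta\lambda}{1+\beta}\le\chi(w)\le\lambda,\qquad \Phi(e,\chi(w))\le\frac\lambda\beta. \tag{2}$$

*Proof.* A subsidy $w$ for resting is equivalent to a charge $w$ for playing. The value then solves $V=\max\{r-w+\beta PV,\ \beta V(e)\}$.

Put $x=w+(1-\beta)\beta V(e)$. The function $F=V-\beta V(e)$ solves $F=(r-x+\beta PF)^+$, so $F=\Phi(\cdot,x)$. Evaluating at $e$ gives $w=\psi(x)$. Resting is optimal exactly when $G(\pi)\le x$.

The function $\psi$ is continuous with slope at least one. This gives indexability, the formula and the Lipschitz property. The remaining claims follow from (1) at $\pi=e$. $\square$

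In particular $W_i(e)=\lambda_i\ge0$. We number the arms so that, when fresh, they rank in the order $1,2,\dots,N$.

### B. Accounting for interrupted runs

For $x\ge0$, define

$$r^{[x]}=r+\beta P\Phi(\cdot,x)-\Phi(\cdot,x)=\min\{x,\ r+\beta P\Phi(\cdot,x)\}.$$

Then $0\le r^{[x]}\le x$, and $r^{[x]}=x$ wherever $G\ge x$.

**Lemma 2.** For every policy, arm $i$ and $x\ge0$,

$$R_i=\langle a_ir_i^{[x]}\rangle-\langle d_i\Phi_i(\cdot,x)\rangle+\Phi_i(e,x)\langle b_i\rangle .$$

*Proof.* Sum $\beta^{t+1}\Phi_i(\pi_{t+1},x)-\beta^t\Phi_i(\pi_t,x)$ over the times at which arm $i$ is played. The expectation is $\langle a_i(r_i^{[x]}-r_i)\rangle$. Over each run, the sum telescopes from the start to the drop. $\square$

Taking $x=\lambda_i$ gives $R_i\le\lambda_i\langle a_i\rangle$. Therefore

$$V^*\le z(\lambda_1+\dots+\lambda_M). \tag{3}$$

The Whittle policy has two further properties.

- **(P1)** Every played arm has $W\ge0$, because at least $M$ arms are fresh.
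- **(P2)** A dropped arm $i$ has $W_i\le\lambda_j$ for some $j\ne i$, because a fresh arm takes its place.

Scale the rewards so that $\lambda_1=1$. By (P2), no arm is dropped with positive surplus at charge $1$. Whenever arm 1 is fresh, some played arm has index at least $1$. Lemma 2 therefore gives

$$V^W=\sum_i\langle a_ir_i^{[1]}\rangle\ \ge\ \langle\mathbf 1\{\text{arm 1 is fresh}\}\rangle=1+\beta\langle1-a_1\rangle. \tag{4}$$

## IV. Guarantees for Index Policies

### A. Baseline bounds

The *capped index* of arm $i$ equals $\lambda_i$ when $W_i\ge\lambda_i$, and $-1$ otherwise.

**Theorem 1.** Under either convention, $\rho_M\ge1/(Mz)$ and $\rho_1\ge1/(1+\beta)$. For every $M$, the capped index policy earns at least $V^*/(1+\beta)$.

*Proof.* The first bound follows from (3) and (4).

Let $M=1$, $\lambda_1=1$ and $x=\chi_1(\lambda_2)$. Arm 1 has $G_1\ge x$ when played and $G_1\le x$ when dropped. By Lemma 2 and (1), $R_1\ge x\langle a_1-b_1\rangle+\langle b_1\rangle$.

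Let $f$ be the weight of the times at which arm 1 is fresh. As in (4), the other arms earn at least $f-\langle b_1\rangle$. Also $f\ge1+\beta\langle d_1\rangle$. By (2),

$$V^W\ge f+\frac{\beta}{1+\beta}\big(z-f-\langle d_1\rangle\big)\ge\frac{\beta z+1}{1+\beta}=\frac z{1+\beta}.$$

Under the capped policy, an arm $i\le M$ is played exactly when $G_i\ge\lambda_i$, so $R_i=\lambda_i\langle a_i\rangle$. It is played whenever it is fresh, so $\langle a_i\rangle\ge1+\beta(z-\langle a_i\rangle)$. Thus $\langle a_i\rangle\ge z/(1+\beta)$, and (3) finishes the proof. $\square$

### B. Two plays

**Theorem 2.** There is an absolute constant $c>0$ such that $\rho_2\ge cz^{-1/2}$ with delayed signals and $\rho_2\ge cz^{-2/3}$ with prompt signals.

The proof is in Appendix A. The idea is that a poor policy must repeatedly drop arm 1 while its surplus is large. This requires arm 2 to rest and return. While arms 1 and 2 run together, neither is dropped until one of their surpluses vanishes. The product of the two surpluses therefore cannot be discarded, and the policy must collect rewards in proportion to it. The signal convention enters only through the index of arm 3 at age one, which is deterministic when signals are delayed.

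## V. Examples and Discussion

**Theorem 3.** The following bounds hold for all sufficiently large $z$. Here $C$ is absolute and $C_M$ depends only on $M$.

**(a)** With delayed signals, $\rho_2,\rho_3\le Cz^{-1/2}$. The arms can be taken to have at most three states, rewards nondecreasing in the state, $\mathrm{TP}_2$ transition matrices and uninformative signals.

**(b)** With prompt signals, $\rho_2\le Cz^{-2/3}(\ln z)^{1/3}$.

**(c)** We have $\rho_M\le C_M(\ln z)/z$ for $M\ge3$ with prompt signals, and for $M\ge4$ with delayed signals.

Each example contains an arm whose restart state pays $1$. Playing it at every even time shows that $V^*\ge z/2$. It remains to bound $V^W$. We prove (a) here, and (b) and (c) in Appendices B and C.

*Proof of (a).* Let $\delta=z^{-1/2}$ be small and $M=2$. Take one null arm and three arms with restart state $2$, a single signal, and active transition matrices

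$$\begin{pmatrix}\beta&0&1-\beta\\ \beta&0&1-\beta\\0&0&1\end{pmatrix},\qquad \begin{pmatrix}1&0\\1-\beta&\beta\end{pmatrix},\qquad \begin{pmatrix}1&0&0\\ 1/2&0&1/2\\ 1/2&0&1/2\end{pmatrix}.$$

The reward vectors are $(0,1,1+5\delta)$, $(0,16\delta)$ and $(0,0,16\delta)$. All $2\times2$ minors of the active and passive matrices are nonnegative. We compute the indices from Lemma 1, with subscripts denoting age.

*Arm 1.* Here $r_0=1$, and $r_t=(1+5\delta)(1-\beta^t)$ for $t\ge1$. The rewards increase after age one, so

$$G_t=(1+5\delta)\Big(1-\frac{\beta^t}{1+\beta}\Big),\qquad t\ge1.$$

The restart index is $1$, and $\psi(x)=(1+\beta)x-\beta$ on $[G_1,1]$. For $1\le t\le2/\delta$ we obtain $W_t=r_t+5\beta\delta\in(4\delta,8\delta)$.

*Arm 2.* The rewards $r_t=16\delta\beta^t$ decrease, so $G_t=r_t$ and

$$W_t=16\delta\Big(\beta^t-\beta\sum_{u<t}\beta^u(\beta^u-\beta^t)\Big).$$

This decreases in $t$. If $\delta\to0$ with $t\delta\to v$, then $W_t/(16\delta)\to1-v^2/2$.

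*Arm 3.* The rewards are $0,8\delta,4\delta,2\delta,\dots$. The restart index $\lambda_3$ lies in $(0,4\delta)$. The indices at ages one and two are $8\delta$ and $4\delta$.

Let $L$ be the first age at which arm 2 ranks below a fresh arm 3. Taking $v=1$ and $v=3/2$ shows that $1/\delta\le L\le2/\delta-1$. The policy repeats the following cycle.

1. It plays $\{1,2\}$ until arm 2 reaches age $L$.
2. It plays $\{1,3\}$ once.
3. Arms 2 and 3 now have indices $16\delta$ and $8\delta$, so it plays $\{2,3\}$ and drops arm 1.
4. Arm 1 returns with index $1$ and replaces arm 3.

Starts of arm 1 are more than $L$ steps apart, so they have weight at most $1+z/L$. Every other play has expected reward at most $16\delta$. Hence $V^W\le1+33\delta z$.

For $M=3$, add a null arm and an arm with constant reward $17\delta$. The latter is always played, and the cycle is unchanged. $\square$

The example shows why a second play matters. The index values an arm as if its competitor's index stayed constant. With one play this is true throughout a run. With two plays, arm 1 is kept for the sake of later rewards and is then displaced before they arrive.

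In (a) the displacing arms still earn a little at almost every step. In (b) and (c) they are lottery tickets that usually pay nothing, and a winning ticket sets off a sequence of drops that discards it.

## VI. Concluding Remarks

The Whittle policy for passive restarts has a constant guarantee for one play and for no larger number. At two plays the worst case under the convention of [1] has exact order $\sqrt{1-\beta}$, and monotone rewards with $\mathrm{TP}_2$ transitions do not improve it. The loss is due to the particular index, since the capped index keeps half of the optimum.

Three questions remain open. We have not determined the exponent for three plays with delayed signals. We do not know whether the logarithms in Theorem 3 are necessary. The arms in parts (b) and (c) are not monotone, and the corresponding exponents for $\mathrm{TP}_2$ arms may be smaller.

## Appendix

### A. Proof of Theorem 2

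Let $\lambda_1=1$, $\theta=\lambda_2$ and $R=V^W$. The symbol $\lesssim$ hides absolute constants. By (3), it suffices to prove $z\lesssim R^3$ in general and $z\lesssim R^2$ for delayed signals.

We may assume $R^2\le10^{-4}z$. Since $R\ge1$, this gives $\beta\ge1/2$ and $R\le10^{-4}z$. By (2), $\chi_i(w)\ge\lambda_i/3$ for $w\ge0$. By (4), $\langle b_1\rangle\le R$ and $\langle1-a_1\rangle\le2R$.

**Step 1: exceptional times.** Put $y=\chi_1(\theta)$. By (P2), arm 1 has $G_1\le y$ when dropped. Lemma 2 gives

$$\langle a_1r_1^{[y]}\rangle\le R. \tag{5}$$

Call a time *exceptional* if arm 1 is not played or has $W_1\ge\theta$, and *regular* otherwise. By (5), exceptional times have weight at most $2R+3R=5R$.

Next apply Lemma 2 to arm 1 at charge $\chi_1(0)$. The surplus at a drop is at most $z(y-\chi_1(0))\le z\theta$. With (P1), this gives $(z-2R)/3\le R+2z\theta R$. Hence

$$\theta\ge\frac1{7R}. \tag{6}$$

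**Step 2: handovers.** Let $n=\langle1-a_2\rangle$. If arm 2 is fresh at a regular time, it outranks arm 1, so the played set is $\{1,2\}$. Thus

$$\langle b_2\rangle\ge n/2-5R. \tag{7}$$

Call $t$ a *handover* if $A_{t-1}=\{1,2\}$ and $A_t=\{1,3\}$, and let $h_t$ be its indicator. If arm 2 rests at $t$ and both $t-1$ and $t$ are regular, then $t$ is a handover. Hence $\langle h\rangle\ge n-10R$.

Let $S$ denote the index of arm 3 at age one. At a handover $t$, the index $S_t=W_{3,t+1}$ is a copy of $S$. It is independent of the history and of the next belief of arm 1. Moreover,

$$h_t=1\text{ and }t+1\text{ regular}\quad\Longrightarrow\quad S_t\le W_{1,t+1}<\theta. \tag{8}$$

Put $q=\Pr(S\ge\theta)$. By (8), $\beta q\langle h\rangle\le5R$. Therefore

$$q\le12R/n\qquad\text{if }n\ge80R. \tag{9}$$

With delayed signals $S$ is deterministic, and (9) then forces $q=0$.

**Step 3: the case $n\ge z/4$.** We bound the surplus $\Phi_2(\cdot,\theta)$ lost at drops of arm 2. By (P2), each loss is at most $z$.

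Suppose that arm 2 is dropped at $t$ with $W_2>\theta$. Only arm 1 can be fresh with an index above $\theta$. So $A_t=\{1,k\}$ and $A_{t-1}=\{2,k\}$ for some $k\ge3$. There are two possibilities.

*(i) Arm 1 rested throughout this run of arm 2.* The surplus starts at $\Phi_2(e,\theta)=0$, and $\beta P\Phi_2-\Phi_2\le\theta$. Telescope over the initial segment of each run during which arm 1 rests. These drops contribute at most $\theta\langle1-a_1\rangle\le2R$.

*(ii) Arm 1 was played during this run.* Let $s-1$ be the last such time. Then $A_{s-1}=\{1,2\}$ and $A_s=\{2,3\}$. At time $s+1$, arm 3 has index at least $\theta$. Indeed, either $s+1=t$ and $k=3$, or arm 3 is played ahead of a fresh arm 1. Given the history at $s$, such an index has probability $q$. Distinct drops give distinct times $s$, and arm 1 rests at each of them. These drops contribute at most $2qRz$.

Lemma 2 at charge $\theta$ now gives $\theta\langle b_2\rangle\le3R+2qRz$. By (6) and (7),

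$$z\lesssim R^2(1+qz).$$

By (9), this gives $z\lesssim R^3$, and $z\lesssim R^2$ for delayed signals. From now on assume $n<z/4$.

**Step 4: a product inequality.** Put $x_i=\chi_i(\lambda_3)$ for $i=1,2$. Then $1/3\le x_1\le y\le x_1+\theta$ and $\theta/3\le x_2\le\theta$. Call arm 1 or arm 2 *strong* when it would outrank a fresh arm 3.

For arm 1, define

$$D=\Phi_1(\cdot,x_1)-\Phi_1(\cdot,y)\in[0,z\theta].$$

For arm 2, let $\tau\ge0$ be the first time under repeated play at which it is not strong. Define

$$T(\pi)=\mathbb E_\pi\sum_{t<\tau}\beta^t,\qquad U(\pi)=\mathbb E_\pi\sum_{t<\tau}\beta^tr_2^{[1]}(\pi_t).$$

Both are at most $z$. We have $r_2^{[x_2]}=x_2$ before $\tau$, and $G_2\le x_2$ at $\tau$. Telescoping gives

$$U=x_2T+\Phi_2(\cdot,x_2)-\Phi_2(\cdot,1)\ge x_2T.$$

The product $DU$ vanishes unless both arms are strong.

A *block* is a maximal interval on which $A_t=\{1,2\}$. Both arms are strong at every time of a block except possibly the first. At the time just after a block, one of them is not strong. Let $B_t$ indicate the first time of a block. Let $Q_t$ indicate that both arms are played and strong.

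When $Q_t=1$, we have $\beta PD=D+x_1-r_1^{[y]}$ and $\beta PU=U-r_2^{[1]}$. The arms move independently, so

$$\beta\,\mathbb E_t[D_{t+1}U_{t+1}]\ge(\beta PD)(\beta PU)\ge DU+(x_1-r_1^{[y]})U-z\theta r_2^{[1]}.$$

We also have

$$(x_1-r_1^{[y]})U\ge x_1x_2T-4z\theta r_1^{[y]}.$$

If $r_1^{[y]}\le x_1$, this follows from $U\ge x_2T$ and $x_2T\le z\theta$. Otherwise the left side is at least $-z\theta\ge-3z\theta r_1^{[y]}$, while $x_1x_2T\le z\theta r_1^{[y]}$.

Now telescope $\beta^tD_tU_t$ over each block. At a block time with $Q_t=0$, the product is zero and its increment is nonnegative. Just after a block the product is zero. By (4) and (5),

$$\langle BDU\rangle+x_1x_2\langle QT\rangle\le5z\theta R.$$

Consequently,

$$\langle BDT\rangle\le15zR,\qquad\langle QT\rangle\le45zR. \tag{10}$$

For a block beginning at $s$, let $\Lambda_s=\sum\beta^{t-s}$, summed over its times $t>s$. At such a time $t$, $T_t$ is at least the conditional mean of $\sum\beta^{u-t}$ over the block times $u\ge t$. Since $\beta^u\ge\beta^s\beta^{t-s}\beta^{u-s}$,

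$$\langle B\Lambda^2\rangle\le2\langle QT\rangle\le90zR.$$

Times outside blocks have weight at most $n+2R$. Hence $\langle B\rangle\le n+3R$ and $\langle B\Lambda\rangle\ge z-2n-5R\ge z/3$. The Cauchy–Schwarz inequality gives

$$z\lesssim R(n+R). \tag{11}$$

If $n<80R$ we are done, so assume $n\ge80R$.

If arm 2 is not fresh at the beginning of a block, then arm 1 is. Such beginnings have weight at most $R$. By Cauchy–Schwarz, they contribute at most $\sqrt{90zR^2}\le z/6$ to $\langle B\Lambda\rangle$. For every other block, the conditional mean of $\Lambda$ is at most $T(e)$. Therefore

$$T(e)\ge\frac{z}{6(n+3R)}\ge\frac z{7n}. \tag{12}$$

**Step 5: the surplus at handovers.** Put $\kappa=40R/n\le1/2$ and

$$w=\min\{v\ge\lambda_3:\Pr(S>v)\le\kappa\}.$$

By (9), $w\le\theta$. We claim that

$$\langle a_1\mathbf 1\{W_1\ge w\}\rangle\ge n/4. \tag{13}$$

If $w=\lambda_3$, the left side is at least $\langle Q\rangle\ge z/3$. Otherwise $\Pr(S\ge w)\ge\kappa$. By (8) and independence, handovers with $W_{1,t+1}<w$ then have weight at most $10R/\kappa=n/4$. Handovers followed by an exceptional time have weight at most $10R$. The remaining handovers have weight at least $3n/4-20R\ge n/2$. The times following them prove (13).

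Let $D^w=\Phi_1(\cdot,\chi_1(w))-\Phi_1(\cdot,y)$, so that $0\le D^w\le D$. The second term vanishes at drops of arm 1. Lemma 2 and (13) give

$$n/12\le R+\langle d_1D^w\rangle. \tag{14}$$

An *episode* is a maximal interval in which arm 1 is played and arm 2 is not. A drop with $D^w>0$ has $W_1>\lambda_3$, so the fresh arm that replaces arm 1 is arm 2. Such a drop therefore comes just after an episode.

At every time of an episode except possibly the first, $W_1\ge\theta$. Wherever $W_1\ge\theta$, we have $\beta PD^w-D^w=\chi_1(w)-y\le0$. Thus $\beta^tD^w_t$ is a supermartingale over these steps.

An episode begins with a start of arm 1 or with a handover. In the first case $W_1\ge\theta$ also at the first step. By (2), these episodes contribute at most $D^w(e)\langle b_1\rangle\le2R$ to $\langle d_1D^w\rangle$.

An episode that begins with a handover at $t$ contributes at most $\beta^{t+1}D^w_{t+1}$ in conditional mean. If $D^w_{t+1}>0$, then $W_{1,t+1}>w$ and $\theta>w$. If also $S_t\le w$, arm 1 is not dropped, and a block begins at $t+1$ with arm 2 fresh.

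Put $Z=\mathbb E\sum_t\beta^{t+1}h_tD^w_{t+1}$. By (14) and the independence of $S_t$,

$$\Pr(S>w)\,Z\ge\frac n{12}-3R\ge\frac n{24},\qquad \langle BDT\rangle\ge(1-\kappa)\,T(e)\,Z.$$

With delayed signals, $\Pr(S>w)\le\kappa$ forces $\Pr(S>w)=0$, which contradicts the first inequality. So $n<80R$ in that case, and $z\lesssim R^2$ by (11).

In general, the first inequality gives $Z\ge n^2/(960R)$. The second, with (10) and (12), then gives $n\lesssim R^2$. By (11), $z\lesssim R^3$. $\square$

### B. Proof of Theorem 3(b)

All arms are fully observed. A *dead* state is absorbing and pays nothing. Set

$$q=(\ln z)^{1/3}z^{-2/3},\qquad L=\lceil(\ln z)/q\rceil,\qquad p=4L/z^2 .$$

Arm 1 pays $1$ at age zero, nothing at ages $1,\dots,L$, and $\beta^{-L}/2$ afterwards. Its Gittins index at age $t\in[1,L+1]$ is $\beta^{1-t}/2$, and is constant from then on. By Lemma 1, its restart index is $1$. At positive ages its index is $(1+\beta)G-\beta$, which is positive and at most $(1+o(1))L/z$.

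There are two *lottery* arms and one null arm. A lottery arm pays nothing in its restart state. From there it moves to one of three states:

- with probability $q$, a *spike* state, which pays $3/4$ and then moves to the dead state;
- with probability $p$, an absorbing *lucky* state, which pays $1/2$;
- otherwise, the dead state.

Its restart index is

$$\frac{\beta(pz/2+3q/4)}{1+\beta(pz+q)}=(2+o(1))\frac Lz .$$

For large $z$, the ranking is therefore

$$\text{fresh arm 1}>\text{spike}>\text{lucky}>\text{fresh lottery}>\text{older arm 1}>\text{null}>\text{dead}.$$

Suppose that a lucky arm is played with arm 1. At the next step both lottery arms are played, and one of them is fresh. With probability $q$ that arm spikes. It and the returning arm 1 then displace the lucky arm. If instead a lucky arm is played with the other lottery arm, then arm 1 is played at the next step.

So from any of its times, an interval in which lucky arms are played ends within three steps with probability at least $q$. Its mean length is at most $3/q$, and the beginnings of such intervals have weight at most $2pz$. The times at which a spike or lucky arm is played thus have weight at most

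$$2qz+6pz/q=O\big((z\ln z)^{1/3}\big).$$

Arm 1 is dropped only at these times, so its starts have weight of the same order.

Whenever arm 1 is played at a positive age, the other played arm is a fresh lottery arm. With probability $q$ that arm spikes, and arm 1 is dropped at the next step. At any given time, arm 1 is therefore played at an age above $L$ with probability at most $(1-q)^L\le1/z$. These plays earn $O(1)$ in total. Hence $V^W=O((z\ln z)^{1/3})$. $\square$

### C. Proof of Theorem 3(c)

Let $k=1$ for prompt signals and $k=2$ for delayed signals, so that $M\ge k+2$. Put $L=\lfloor z/25\rfloor$ and $p=K(\ln z)/z$, where $K$ will depend only on $M$. We use the following fully observed arms, together with enough null arms to make $N\ge2M$.

- **$M-k$ slow arms.** Each has two *top* states that pay $1$. The first is the restart state, and it moves to the second. From the second, the arm stays, dies or begins *waiting*, each with probability $1/3$. A waiting arm passes through $L$ states that pay nothing and then reaches a final, absorbing waiting state that pays $0.9$.
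- **$k+1$ lottery arms.** Each is *pending* at ages $0,\dots,k-1$ and pays nothing there. With probability $p$ it then becomes *lucky* and pays $0.8$ forever. Otherwise it dies.
- **$k$ fillers.** The restart state, *down*, pays nothing and moves to *up*. The up state pays $0.9$. It stays up with probability $1/10$ and otherwise moves down.

For $k=2$ every first move is deterministic, so these are delayed arms.

A waiting arm has $G\in[0.9\beta^L,0.9]$, where $\beta^L\to e^{-1/25}$. On this interval,

$$\psi(x)=x-\beta(1-x)\Big(1+\frac{\beta}{1-\beta/3}\Big)=3.5x-2.5+o(1).$$

For large $z$, waiting indices thus lie in $(0.5,0.7)$. A pending arm of age $j$ has index

$$\frac{0.8\,\beta^{k-j}pz}{\sum_{i<k-j}\beta^i+\beta^{k-j}pz},$$

which lies in $(0.7,0.8)$ and increases with $j$. A down filler has index in $(0,0.5)$, because $0.4/(1-\beta/10)<0.5$. The ranking is

$$\text{top}>\text{up}>\text{lucky}>\text{pending}>\text{waiting}>\text{down}>\text{null}>\text{dead}.$$

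Call the $M+1$ slow and lottery arms *main*. The lottery arms are *in rotation* if one is dead and the others have ages $0,\dots,k-1$. A configuration is *full* if every slow arm is on top. It is *calm* if every slow arm is waiting, every filler is down, and the lottery arms are in rotation.

At a calm time the $M$ living main arms are played, and the next time is calm with probability $1-p$. Nothing is earned unless a slow arm is in its final state.

To *steer* the system is to prescribe the outcomes of its random transitions, with every lottery ending in death. Each steered step has probability at least a positive constant depending only on $M$. In *default* steering, top arms stay on top and up fillers go down. Below, "bounded" means bounded in terms of $M$.

**Claim 1.** From any configuration, a calm or full one can be reached in a bounded number of steered steps. If a lucky arm is present, a full one can be reached.

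*Proof.* Steer by default. After one step no slow arm is dead. Whenever no lottery arm is dead, all $M+1$ main arms are alive. Unless the configuration is full, a waiting arm is then dropped and moves to the top. This can happen at most $M$ times. So within a bounded number of steps, we either reach a full configuration or see $2k+1$ consecutive times that each have a dead lottery arm.

Deaths of one lottery arm are at least $k+1$ steps apart. In such a stretch, exactly one lottery arm is therefore dead at each time, and each dies every $k+1$ steps. At the middle time they are in rotation. No down filler is played in the stretch, so all fillers are down by that time. From then on the living main arms are played. Two more steps steer all top arms to waiting, which gives a calm configuration.

The highest-ranked lucky arm can be dropped only in a full configuration. Until then it never dies, so the stretch above cannot occur. $\square$

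**Claim 2.** From a full configuration, a calm one can be reached in a bounded number of steered steps.

*Proof.* Take one default step, and then steer all slow arms to death. If at most $M-k$ lottery arms are alive at that time, all fillers are played. This is automatic unless $k=2$ and $M=4$.

In that case, suppose that all three lottery arms are alive. At least one filler is still played, and we steer it up. At the next step it is played with both slow arms, so at most one lucky arm survives.

Now steer by default. In any stretch without a dead lottery arm, the fillers are down after one step, and the best pending arm is then played until it dies. So a lottery arm is dead in every four consecutive steps. We steer the slow arms to die together with one of them. All fillers are then played.

In every case, steer all fillers up at the next step. They are played with the fresh slow arms, and all lottery arms restart. Keep the slow arms on top and send the fillers down one per step. The lottery arms enter one per step and reach rotation after $k+1$ steps. At the last of these steps, steer the slow arms to waiting. $\square$

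By the two claims, every maximal interval of non-calm times has conditional mean length $O_M(1)$. The beginnings of these intervals have weight at most $1+pz$. Non-calm times therefore earn $O_M(1+pz)$.

From any configuration, a full one is reached in a bounded number of steps with probability at least $c_Mp$, for some $c_M>0$. Indeed, steer to a calm configuration, let one lottery arm become lucky, and apply Claim 1.

A slow arm can be in its final state only if none of the previous $L$ configurations was full. This has probability at most $\exp(-c'_MpL)$ for some $c'_M>0$, which is at most $1/z$ once $K$ is large enough. Calm times therefore earn at most $M$ in total. Hence $V^W=O_M(\ln z)$. $\square$
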